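# The Sample Complexity of Transfer under Diminishing Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that depletes the rewards it visits faces a new task after every step. We ask how much experience it needs to be ready for all such tasks. Consider a finite environment with $S$ states, $A$ actions and effective horizon $H$, in which each state pays its own non-increasing, summable sequence of rewards. Let $\kappa$ bound the ratio between the total reward present and the optimal value. We prove that $\tilde O(\kappa SAH/\varepsilon^2)$ simulated transitions, collected without seeing any reward, suffice to obtain a $1-\varepsilon$ fraction of the optimal history-dependent value in all such tasks simultaneously. Up to logarithms, this many are needed in the worst case for a single known goal. Without a simulator, $\tilde O(\kappa SA/\varepsilon^2+\kappa S^2A/\varepsilon)$ episodes suffice, and the first term is necessary. If depletion is instead shared across a set of states, the cost is quadratic in $S$ even with a simulator. The upper bounds rest on a representation theorem: every optimal value function is determined, up to an $\varepsilon$ fraction of the total reward, by the dynamics and its values at $O(\varepsilon^{-1}\log S)$ landmark states. The guarantees are statistical and assume exact planning in the learned model.

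## 1 Introduction

A bird that has emptied three feeders has a different problem from the one it woke up to. The garden is the same, but the good routes through it have changed. Moskovitz et al. [1] brought this phenomenon, diminishing marginal utility (DMU), into reinforcement learning (RL). Their $\lambda$ representation generalizes the successor and first-occupancy representations [2, 3]. Like the forward-backward representation [4], it is meant to be learned once and reused across rewards. They also observed that even one diminishing task seems to call for task-agnostic knowledge of the environment.

How much experience does that knowledge cost? Existing theory suggests a high price. Preparing for all stationary rewards takes a number of samples quadratic in $S$ [5, 6]. Preparing for a fixed list of tasks costs an extra factor logarithmic in the length of the list [7, 8]. But one diminishing task can leave $2^S$ different patterns of remaining reward, so this factor is again $S$. The general approach to non-Markovian rewards learns the transition distributions themselves [9], which is also at least quadratic.

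We show that the extra factor is unnecessary when states deplete separately. After stating the problem and two lower bounds (Section 3), we prove that optimal values under DMU can be reconstructed from a few *landmarks* (Section 4). We then show that planning in an empirical model is near-optimal for every diminishing task at once (Section 5). With a simulator, the worst-case cost of all tasks with a given ratio $\kappa$ matches that of one goal, up to logarithms. With ordinary episodes the same holds for the leading term, and the horizon enters only logarithmically.

## 2 Preliminaries

**Standard RL.** An environment has states $\mathcal S$, actions $\mathcal A$, transition distributions $p_{s,a}$, a start state $s_0$ and a known discount $\gamma\in[0,1)$. Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. The norm $\|\cdot\|$ is the maximum norm. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

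We treat discounting as termination. A *kernel* $Q$ has nonnegative rows $Q_{s,a}$ of mass at most $\gamma$, and the missing mass ends the episode. Sums over time stop at termination, and functions of the state are zero afterwards. Discounted values are expected total rewards under $Q=\gamma p$. A function $g\ge0$ is *$Q$-superharmonic* if $Q_{s,a}g\le g(s)$ for all $s,a$.

**Diminishing Rewards.** A *task* assigns to each state a summable sequence $r(s,0)\ge r(s,1)\ge\dots\ge0$. A visit to $s$ preceded by $i$ visits to $s$ pays $r(s,i)$. This includes the rewards $r(s,i)=\lambda(s)^i\bar r(s)$ of [1] whenever $\bar r\ge0$ and $\lambda(s)<1$.

Let $V^\pi$ be the value of $\pi$ from $s_0$, and let $V^*$ be the optimal value. The *stock* of the task is
$$R=\sum_{s,i}r(s,i),$$
and its *abundance* is $R/V^*\ge1$. Abundance is bounded by a constant when an optimal forager collects a constant share of the stock in one episode.

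**Optimal Values.** Let $n\in\mathbb N^{\mathcal S}$ count earlier visits. The optimal value under a kernel $Q$ is the bounded solution of
$$U_Q(s,n)=r(s,n_s)+\max_a Q_{s,a}U_Q(\cdot,n+e_s),\tag{2.1}$$
and any policy that is greedy in (2.1) is optimal. Increasing $n_s$ by one costs a trajectory with $k$ visits to $s$ exactly $r(s,n_s)-r(s,n_s+k)$. Hence
$$0\le U_Q(\cdot,n)-U_Q(\cdot,n+e_s)\le r(s,n_s).\tag{2.2}$$
By (2.1) and (2.2), each $U_Q(\cdot,n)$ is $Q$-superharmonic. It is also the optimal value function of a task with stock at most $R$.

## 3 Transfer under Diminishing Marginal Utility

**Problem Statement.** A learner gathers transitions without seeing rewards. With a *simulator*, it may draw from any $p_{s,a}$. With *episodes*, it starts at $s_0$ and acts, and after each observed transition the episode ends with probability $1-\gamma$. It is then shown tasks and must return policies without further data. A policy is *$\varepsilon$-optimal* if $V^\pi\ge(1-\varepsilon)V^*$. We require success on all tasks simultaneously, so a task may be chosen after inspecting the data.

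**Two Obstacles.** Say that a learner has *budget $T$* if it observes at most $T$ transitions in expectation in every environment. It may choose them adaptively. The first bound applies even when the task is known in advance.

**Proposition 3.1 (One Goal).** *Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\kappa\ge16$ and $\varepsilon\le1/256$. Consider the task that pays $1$ on the first visit to a given goal state. Suppose a learner with budget $T$ is $\varepsilon$-optimal with probability at least $7/8$ in every environment where this task has abundance at most $\kappa$. Then*
$$T\gtrsim \kappa SAH/\varepsilon^2.$$
*In particular, a learner using $K$ episodes needs $K\gtrsim\kappa SA/\varepsilon^2$.*

The second bound shows that a small stock does not by itself make transfer cheap. A *set task* specifies a start state and pays $1$ on the first entry into a set of states. Its total reward is $1$, but the states of the set deplete together, as in the $\lambda$ operator of [1] with $\lambda=0$.

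**Proposition 3.2 (Shared Depletion).** *Let $S$ be a multiple of $3$, $A=2$, $\gamma\ge1/2$ and $\varepsilon\le1/8$. Suppose that in every environment, with probability at least $7/8$, a learner with budget $T$ is $\varepsilon$-optimal for all set tasks with $V^*\ge1/24$. Then $T\gtrsim S^2H/\varepsilon^2$.*

Any bound linear in $S$ must therefore use the fact that states deplete separately. All proofs are in Appendix A.

## 4 The Landmark Representation

**Values from a Few States.** To collect much reward, a trajectory must pass through states holding much of the stock. It will therefore soon meet a small random sample of those states.

**Definition 4.1 (Landmark Function).** Given a kernel $Q$, landmarks $\Lambda\subseteq\mathcal S$ and payoffs $y:\Lambda\to[0,\infty)$, let $G^Q_{\Lambda,y}$ be the unique solution of
$$G(s)=y(s)\quad(s\in\Lambda),\qquad G(s)=\max_aQ_{s,a}G\quad(s\notin\Lambda).$$

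This is the optimal value of a problem that stops at the first landmark and pays $y$ there. It is $1$-Lipschitz in $y$, and it does not depend on the rows of $Q$ at landmarks.

**Theorem 4.1 (Landmarks).** *Let $u=U_Q(\cdot,0)$ for any kernel $Q$ and any task of stock $R$. For every integer $m\ge1$ there is a set $\Lambda$ of at most $m$ states such that $g=G^Q_{\Lambda,u|_\Lambda}$ is $Q$-superharmonic and*
$$0\le u-g\le\frac{R\log(eS)}{m}.$$

**Why This Is Enough.** Take $R=1$. At accuracy $\beta$, a value function is described by about $1/\beta$ numbers, so a union bound over descriptions inflates variances by about $1/\beta$. On the other hand, two superharmonic functions at distance $\beta$ have a difference whose variance, summed over an entire episode, is $O(\beta)$ (Lemma A.2). The two effects cancel at every accuracy.

## 5 Planning, Simulation, and Exploration under DMU

### 5.1 Planning from Fixed Data

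Fix sample counts $N(s,a)\ge0$. Fix also *alarm probabilities* $b(s,a)\in[0,1]$, with $b=1$ wherever $N=0$. An alarm ends the episode in the model, and we use alarms to discard poorly explored regions. Draw $N(s,a)$ independent samples from each $p_{s,a}$, let $\hat p_{s,a}$ be their empirical distribution, and put
$$Q=(1-b)\gamma p,\qquad \hat Q=(1-b)\gamma\hat p.$$
Both rows are zero where $N=0$. The quality of the data is measured by
$$\eta=\sup_\pi\mathbb E^\pi_Q\sum_t b(s_t,a_t),\qquad
\omega=\sup_\pi\mathbb E_Q^\pi\sum_t\frac{\mathbb 1\{N(s_t,a_t)>0\}}{\max\{1,N(s_t,a_t)\}}.$$
Thus $\eta$ is the largest probability of an alarm. Given a task, the *plug-in policy* $\hat\pi$ is greedy in (2.1) for $\hat Q$, at every state and every count vector.

**Theorem 5.1 (Uniform Transfer).** *Let $N$ and $b$ be fixed before sampling, let $\delta\in(0,1)$, and put $\iota=\log(4SA\max\{1,\|N\|\}/\delta)$. With probability at least $1-\delta$, every task satisfies*
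$$V^*-V^{\hat\pi}\lesssim \iota^2\sqrt{V^*R\,\omega}+\iota^4R\,\omega+R\,\eta.$$
*On the same event this holds for every start state, with $\omega$ and $\eta$ computed from that state.*

The number of states enters only through $\omega$, $\eta$ and the logarithm. The decay rates enter only through $R$ and $V^*$.

### 5.2 Learning with a Simulator

With $N$ samples from each pair and $b=0$, we have $\eta=0$ and $\omega=H/N$. Theorem 5.1 then gives the following.

**Corollary 5.1 (Minimax Transfer).** *For every $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$, a total of*
$$\tilde O\!\left(\kappa SAH/\varepsilon^2\right)$$
*simulated transitions suffices for the following to hold with probability at least $1-\delta$. The plug-in policy is $\varepsilon$-optimal for every start state and every task whose abundance from that state is at most $\kappa$.*

This matches Proposition 3.1 up to logarithms. When $\kappa H/\varepsilon^2$ is much smaller than $S$, the learner may have seen only a small fraction of the successors of each pair. It still acts near-optimally for all these tasks.

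### 5.3 Learning from Episodes

Without a simulator the agent must find the data. Given $K$ and $\delta$, put
$$L=\log(4SAKH/\delta),\qquad \ell=\lceil\log_2(2KH)\rceil,\qquad C=2\lceil c_0SL\rceil,$$
where $c_0$ is a large absolute constant. Each state-action pair has a *level* $j\in\{0,\dots,\ell\}$, initially $0$. At level $j$ its alarm probability is $b=2^{-j}$. Its sample count is $N=0$ if $j=0$, and $N=C2^{j-2}$ otherwise.

1. **Explore.** For each of $K$ episodes, form $\hat Q$ from the first $N(s,a)$ observations of each pair. Follow a greedy stationary policy that maximizes the probability of an alarm under $\hat Q$. After observing a transition from $(s,a)$, raise an alarm and stop with probability $b(s,a)$, before the test for natural termination. A pair below level $\ell$ moves up once it has raised $C$ alarms at its current level.
2. **Repeat.** Run each of these episodes 16 more times, with the same policy and alarm probabilities and fresh randomness. Levels stay fixed.
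3. **Fit.** Using the final levels, form $\hat Q$ from the first $N(s,a)$ observations of each pair made in step 2.

The procedure fails if it ever lacks the required observations.

**Theorem 5.2 (Exploration).** *The procedure uses $17K$ episodes. With probability at least $1-\delta$ it does not fail, and every task satisfies*
$$V^*-V^{\hat\pi}\lesssim L^{5/2}\sqrt{\frac{V^*R\,SA}{K}}+L^5\,\frac{R\,S^2A}{K}.$$
*Hence $\tilde O(\kappa SA/\varepsilon^2+\kappa S^2A/\varepsilon)$ episodes give $\varepsilon$-optimal policies from $s_0$ for all tasks of abundance at most $\kappa$.*

For $\varepsilon\le1/S$ this also matches Proposition 3.1 up to logarithms.

## 6 Conclusion

**Limitations.** Our results bound samples and do not bound computation. Exact planning includes the NP-hard discounted-reward traveling salesman problem [10], and we do not prove that an arbitrary approximate planner inherits the guarantee. We do not know whether the second term of Theorem 5.2 is necessary. The lower bounds are worst-case statements, and particular tasks of large abundance may be easier. We assume finitely many states and no replenishment within an episode.

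Within this setting, the exponentially many situations that depletion creates have a common description in terms of a few landmarks. With a simulator, preparing for all diminishing tasks of a given abundance costs, up to logarithms, what the hardest single goal of that abundance costs.

## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 4.1

Assume $R>0$. First take any $\Lambda$ and let $g=G^Q_{\Lambda,u|_\Lambda}$. The operator in Definition 4.1 is a monotone contraction, and it maps the superharmonic function $u$ to a function at most $u$. Thus $0\le g\le u$. At a landmark $s$ we have $Q_{s,a}g\le Q_{s,a}u\le u(s)=g(s)$. Elsewhere $Q_{s,a}g\le g(s)$ by definition. So $g$ is superharmonic.

For each state $z$, fix an optimal policy from $z$, independently of $\Lambda$. Along its trajectory, let $\tau$ be the first time in $\Lambda$, with $\tau=\infty$ if the episode ends first. Let $Y$ be the total stock of the distinct states visited strictly before $\tau$. Those states pay at most $Y$ during the whole episode. Every other state pays what it would pay if all counts were reset at time $\tau$. Therefore
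$$u(z)\le\mathbb E_zY+\mathbb E_z[u(s_\tau);\tau<\infty]\le\mathbb E_zY+g(z).\tag{A.1}$$

Now form $\Lambda$ from $m$ independent draws, choosing each state in proportion to its stock. Fix a trajectory. If $Y>x$, then the shortest prefix whose states have total stock above $x$ contains no landmark. Hence $\Pr_\Lambda(Y>x)\le e^{-mx/R}$. With $x_0=(R/m)\log S$, integration gives $\mathbb E_\Lambda(Y-x_0)_+\le R/(mS)$. By Jensen's inequality,
$$\mathbb E_\Lambda\max_z\mathbb E_zY\le x_0+\sum_z\mathbb E_z\mathbb E_\Lambda(Y-x_0)_+\le\frac{R(\log S+1)}m.$$
Some $\Lambda$ satisfies this bound, and (A.1) completes the proof. ∎

### A.2 Proof of Theorem 5.1

Let $\mathcal G_m$ be the random class of functions $G^{\hat Q}_{\Lambda,y}$ with $|\Lambda|\le m$ and $y\in[0,1]^\Lambda$. The first lemma extends the absorbing-state argument of [11] to this class.

**Lemma A.1 (Concentration).** *With probability at least $1-\delta$, the following holds for all $(s,a)$ with $N=N(s,a)\ge1$, all $1\le m\le S$, and all differences $f$ of two members of $\mathcal G_m$:*
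$$|(\hat p_{s,a}-p_{s,a})f|\lesssim\sqrt{\frac{m\iota\operatorname{Var}_{p_{s,a}}(f)}N}+\frac{(m\|f\|+1)\iota}N.$$

*Proof.* Fix $s,a,m$ and put $\rho=1/(SN)$. Let $\mathcal N$ consist of the functions $G^{\hat Q}_{\Lambda,y}$ with $s\in\Lambda$, $|\Lambda|\le m+1$, and payoffs in $[0,1]$ that are multiples of $\rho$. Then $\log|\mathcal N|\lesssim m\iota$. Since $s$ is a landmark, $\mathcal N$ is independent of the samples from $(s,a)$.

Condition on the samples from all other states. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/(S^2A)$, every difference $\tilde f$ of two members of $\mathcal N$ satisfies
$$|(\hat p_{s,a}-p_{s,a})\tilde f|\lesssim\sqrt{m\iota\operatorname{Var}_{p_{s,a}}(\tilde f)/N}+m\iota\|\tilde f\|/N.$$

A function $g\in\mathcal G_m$ is unchanged if we add $s$ as a landmark with payoff $g(s)$, by uniqueness in Definition 4.1. Rounding the payoffs shows that $g$ is within $\rho$ of $\mathcal N$. So $f$ is within $2\rho$ of some $\tilde f$, and their norms and standard deviations differ by at most $2\rho$. Passing from $\tilde f$ to $f$ costs $O(\rho m\iota)=O(\iota/N)$. A union bound over $s,a,m$ finishes the proof. ∎

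For the second lemma, run any policy under the true kernel $Q$. Write $Q_t$ and $\hat Q_t$ for the rows at $(s_t,a_t)$, and put $\operatorname{Var}_t(f)=Q_tf^2-(Q_tf)^2$. Let $h=(h_t)$ be a uniformly bounded sequence of functions, with $h_t$ determined by the history up to $s_t$. Define
$$\operatorname{Err}(h)=\mathbb E\sum_t|(\hat Q_t-Q_t)h_t|,\qquad \operatorname{Mov}(h)=\mathbb E\sum_{t\ge1}\|h_t-h_{t-1}\|.$$
Both are finite, since the expected episode length is at most $H$.

**Lemma A.2 (Total Variance).** *Let $g$ and $g'$ be two such sequences of $\hat Q$-superharmonic functions, with $\|g_t-g'_t\|\le\beta$ always. Then*
$$\mathbb E\sum_t\operatorname{Var}_t(g_t-g_t')\le2\beta\sum_{h\in\{g,g'\}}\big(h_0(s_0)+2\operatorname{Mov}(h)+2\operatorname{Err}(h)\big).$$

*Proof.* For any sequence $h$, put $d_t(h)=h_t(s_t)-Q_th_t$. Telescoping gives
$$\mathbb E\sum_td_t(h)=h_0(s_0)+\mathbb E\sum_{t\ge1}(h_t-h_{t-1})(s_t).\tag{A.2}$$
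For $h\in\{g,g'\}$, superharmonicity gives $d_t(h)\ge-|(\hat Q_t-Q_t)h_t|$. Hence
$$\mathbb E\sum_t|d_t(h)|\le h_0(s_0)+\operatorname{Mov}(h)+2\operatorname{Err}(h).\tag{A.3}$$
For $f=g-g'$,
$$\operatorname{Var}_t(f_t)=-d_t(f^2)+f_t(s_t)^2-(Q_tf_t)^2\le-d_t(f^2)+2\beta|d_t(f)|.$$
Applying (A.2) to $f^2$ gives $-\mathbb E\sum_td_t(f^2)\le2\beta\operatorname{Mov}(f)$. The claim follows from (A.3) and the triangle inequality. ∎

*Proof of the theorem.* Fix data satisfying Lemma A.1. The rest of the argument holds for every task and start state. By scaling, take $R=1$. Put $\hat V=U_{\hat Q}(s_0,0)$.

Run any policy $\pi$ under $Q$, and call its value $V^\pi_Q$. Coupling the runs with and without alarms gives
$$V_Q^\pi\le V^\pi\le V_Q^\pi+\eta.\tag{A.4}$$
Let $r_t$ be the reward at time $t$, let $n_{t+1}$ count the visits $s_0,\dots,s_t$, and put $u_t=U_{\hat Q}(\cdot,n_{t+1})$. By (2.1), $U_{\hat Q}(s_t,n_t)\ge r_t+\hat Q_tu_t$, with equality for $\hat\pi$. Summing over time gives
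$$V_Q^\pi\le\hat V+\operatorname{Err}^\pi(u),\qquad \hat V\le V_Q^{\hat\pi}+\operatorname{Err}^{\hat\pi}(u).\tag{A.5}$$
It remains to bound $\operatorname{Err}(u)$ for an arbitrary policy.

*Approximations at every scale.* Let $J=\lceil\log_2S\rceil$, $m_j=\min\{S,\lceil2^j\iota\rceil\}$ and $c_t=r_0+\dots+r_t$. Set $g^0_t=0$ and $g_t^{J+1}=u_t$.

For $1\le j\le J$, choose a new function $g^j_t$ at time $0$ and whenever $\lfloor2^jc_t\rfloor$ changes, and keep the previous function otherwise. The new function is a $\hat Q$-superharmonic member of $\mathcal G_{m_j}$ lying between $u_t-2^{-j}$ and $u_t$. It exists by Theorem 4.1 for $\hat Q$, or by making every state a landmark when $m_j=S$.

For all $0\le j\le J+1$, we claim that
$$g^j_t\in\mathcal G_{m_j},\qquad\|g^j_t-u_t\|\le2^{-j},\qquad g^j_0(s_0)\le\hat V,\qquad\operatorname{Mov}(g^j)\le3V^*.\tag{A.6}$$
The cases $j=0$ and $j=J+1$ follow from $0\le u_t\le1$, $m_{J+1}=S$ and (2.2). For the others, let $t'\le t$ be the most recent time at which a function was chosen. Then $c_t-c_{t'}<2^{-j}$, so by (2.2) both $g^j_t$ and $u_t$ lie between $u_{t'}-2^{-j}$ and $u_{t'}$. Also $g_0^j\le u_0\le U_{\hat Q}(\cdot,0)$. Finally, a change at time $t$ has norm at most $2\cdot2^{-j}+r_t$, and there are at most $2^j\sum_tr_t$ changes. Thus $\operatorname{Mov}(g^j)\le3V_Q^\pi\le3V^*$, which proves (A.6).

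*Summing over scales.* For $1\le j\le J+1$ put $f^j=g^j-g^{j-1}$, so that $\|f^j_t\|\le3\cdot2^{-j}$. Let $E=\max_j\operatorname{Err}(g^j)$. Lemma A.2 and (A.6) give
$$\mathbb E\sum_t\operatorname{Var}_t(f^j_t)\lesssim2^{-j}(\hat V+V^*+E).$$
For a row $Q_t=\theta p_{s,a}$ with $\theta\le1$, we have $\theta^2\operatorname{Var}_{p_{s,a}}(f)\le\operatorname{Var}_t(f)$. Pairs with $N=0$ contribute no error. Lemma A.1, the Cauchy–Schwarz inequality and $m_j\lesssim2^j\iota$ therefore give
$$\operatorname{Err}(f^j)\lesssim\sqrt{m_j\iota\,\omega\,2^{-j}(\hat V+V^*+E)}+(m_j2^{-j}+1)\iota\omega\lesssim\iota\sqrt{\omega(\hat V+V^*+E)}+\iota^2\omega.$$
Each $g^j$ is a partial sum of the $f^j$, and $J+1\lesssim\iota$. Hence
$$E\lesssim\iota^2\sqrt{\omega(\hat V+V^*+E)}+\iota^3\omega.$$
Solving for $E$ gives $\operatorname{Err}(u)\le E\lesssim\iota^2\sqrt{\omega(\hat V+V^*)}+\iota^4\omega$.

Let $\mathcal E=\sup_\pi\operatorname{Err}^\pi(u)$. By (A.4) and (A.5), $\hat V\le V^*+\mathcal E$. Substituting and solving again gives $\mathcal E\lesssim\iota^2\sqrt{\omega V^*}+\iota^4\omega$. The same two displays give
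$$V^*\le\hat V+\mathcal E+\eta\le V^{\hat\pi}+2\mathcal E+\eta.$$
Rescaling by $R$ proves the theorem. ∎

### A.3 Proof of Theorem 5.2

Draw in advance an infinite list of successors for each pair, and an infinite list of alarm coins for each pair and level. Steps 1 and 2 use independent lists.

We use the following standard form of the Chernoff bound. For finitely many adapted indicators $X_k$ with conditional means $\mu_k$, with probability at least $1-2e^{-x}$,
$$\sum X_k\le2\sum\mu_k+x,\qquad\sum\mu_k\le2\sum X_k+2x.\tag{A.7}$$
The proof invokes $O(S^2A\ell)$ concentration events. With $x$ a suitable multiple of $L$ and $c_0$ large, they hold together with probability at least $1-\delta/2$, and $C\ge2x$.

*Alarms certify observations.* At level $j$, the first $C2^{j-1}$ coins contain $C/2$ alarms in expectation. They contain fewer than $C$ alarms except with probability $e^{-C/6}$. So $C$ alarms at level $j$ guarantee the observations required at level $j+1$. This holds in both steps, and in particular step 1 does not fail.

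*The exploring policy is effective.* Apply Bernstein's inequality to each entry of each $\hat p_{s,a}$ at each level $j\ge1$. Centering $w$ and using Cauchy–Schwarz gives, for all $w\in[0,1]^{\mathcal S}$,
$$|(\hat p_{s,a}-p_{s,a})w|\lesssim\sqrt{SL\operatorname{Var}_{p_{s,a}}(w)/N}+SL/N.$$
Here $1/N=4b/C$, and at level $0$ both kernels vanish. For large $c_0$ it follows that
$$|(\hat Q_t-Q_t)w|\le\big(\operatorname{Var}_t(w)+b(s_t,a_t)\big)/32.\tag{A.8}$$

Fix an episode of step 1. Let $w$ be the optimal alarm probability under $\hat Q$, so that $w(s)=\max_a\{b(s,a)+\hat Q_{s,a}w\}$. This function lies in $[0,1]$ and is $\hat Q$-superharmonic. Let $W^\pi$ be the true alarm probability of $\pi$. Lemma A.2 for the constant sequences $w$ and $0$, together with (A.8), gives
$$\operatorname{Err}^\pi(w)\le\frac{2w(s_0)+4\operatorname{Err}^\pi(w)+W^\pi}{32},\qquad\text{so}\qquad\operatorname{Err}^\pi(w)\le\frac{2w(s_0)+W^\pi}{28}.$$
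As in (A.5), every policy has $W^\pi\le w(s_0)+\operatorname{Err}^\pi(w)$, and the chosen policy $\pi_k$ has $w(s_0)\le W^{\pi_k}+\operatorname{Err}^{\pi_k}(w)$. Therefore
$$\sup_\pi W^\pi\le\tfrac{30}{27}\cdot\tfrac{29}{26}\,W^{\pi_k}\le2W^{\pi_k}.$$

*The final counts are good.* Alarm probabilities only decrease. So every episode of step 1 has conditional alarm probability at least $\eta/2$, where $\eta$ refers to the final levels. There are at most $SAC\ell$ alarms below level $\ell$. The conditional probabilities of alarms at level $\ell$ sum to at most $KH2^{-\ell}\le1$. By (A.7), $K\eta/2\le2SAC\ell+2x+1$. Consequently
$$\eta\lesssim\frac{SACL}K\lesssim\frac{S^2AL^2}K,\qquad\omega\le\frac{4\eta}C\lesssim\frac{SAL}K.\tag{A.9}$$

*The counts can be reproduced.* Suppose a pair completed level $j$ in step 1. By (A.7), the conditional probabilities of its alarms at that level sum to at least $(C-x)/2\ge C/4$. In step 2 the corresponding sum is at least $4C$. By (A.7) again, at least $2C-x\ge C$ such alarms occur. Thus step 3 has the observations it needs.

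The final $N$ and $b$ depend only on step 1, so they are independent of the successor lists of step 2. Apply Theorem 5.1, with confidence parameter $\delta/2$, to the first $N(s,a)$ entries of those lists. Since $\iota\lesssim L$, substituting (A.9) completes the proof. ∎

### A.4 Proof of Proposition 3.1

Put $M=S-2$, $x=8/\kappa$, $q=x/H$ and $\alpha=256\varepsilon$. The start state leads uniformly to one of $M$ contexts. In context $i$, a special action $a_i^*$ reaches the absorbing goal with probability $q'=(1+\alpha)q\le1/2$. Every other action reaches it with probability $q$. Otherwise the agent stays in the context. Choose the special actions independently and uniformly.

The optimal value of a context is $v=\gamma q'H/(1+\gamma q'H)\le1/2$. Hence $V^*=\gamma v\in[x/8,2x]$, and the abundance is at most $\kappa$. A wrong action has advantage $-\gamma\alpha q(1-v)\le-\alpha q/4$.

Turn the returned policy into a guess $\hat a_i$ as follows. Draw $t\ge0$ with probability proportional to $(\gamma(1-2q))^t$, and output the action the policy would take after remaining $t$ steps in context $i$. These weights sum to at least $H/2$. Summing advantages along the trajectory gives
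$$V^*-V^\pi\ge\gamma\cdot\frac{\alpha q}4\cdot\frac H2\cdot\frac1M\sum_i\Pr(\hat a_i\ne a_i^*)\ge8\varepsilon V^*\cdot\frac1M\sum_i\Pr(\hat a_i\ne a_i^*).$$
So an $\varepsilon$-optimal policy errs with average probability at most $1/8$. Including the learner's failures, the guesses are correct with average probability at least $3/4$.

When guessing $a_i^*$, stop the learner before it takes more than $n=8T/M$ samples from context $i$. By Markov's inequality, for some $i$ the stopped learner is correct with probability at least $5/8$.

Compare with the environment in which all actions of context $i$ have success probability $q$. There the transcript is independent of $a_i^*$. The guess is then correct with probability at most $1/2$, and the pair $(i,a_i^*)$ is sampled at most $n/A$ times in expectation. Each such sample contributes relative entropy at most $(\alpha q)^2/(q'(1-q'))\le2\alpha^2q$. Pinsker's inequality gives $1/64\le n\alpha^2q/A$, that is,
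$$T\ge\frac{MA}{512\,\alpha^2q}\gtrsim\frac{\kappa SAH}{\varepsilon^2}.$$
Finally, $K$ episodes contain at most $KH$ transitions in expectation. ∎

### A.5 Proof of Proposition 3.2

We adapt the idea of the lower bound in [5]. Put $M=S/3$ and $\alpha=4\varepsilon$. There are $M$ contexts and $2M$ absorbing leaves $(z,\sigma)$, with $z\in[M]$ and $\sigma=\pm1$. Draw $v\in\{\pm1\}^{M\times M}$ uniformly. Action $a=\pm1$ in context $i$ stays there with probability $1-1/H$. Otherwise it moves to a leaf, choosing $(z,\sigma)$ with probability $(1+\alpha a\sigma v_{iz})/(2M)$.

Suppose two candidate rows $v_i,v_i'$ differ on a set $D$ with $|D|>M/4$. Consider the set task that starts at $i$ and has target $\{(z,v_{iz}):z\in D\}$. Under the two rows, a policy has values
$$\frac\gamma{1+\gamma}\cdot\frac{|D|}{2M}\,(1\pm\alpha\bar a),$$
where $\bar a\in[-1,1]$ is a weighted average of its expected actions that does not depend on the row. Both optimal values exceed $1/24$. Since $(1-\varepsilon)(1+\alpha)>1$, no policy is $\varepsilon$-optimal under both rows.

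Let $\hat v_i$ be any row under which all the learner's answers from context $i$ meet the guarantee, and choose it arbitrarily if there is none. When the learner succeeds, $\hat v_i$ differs from $v_i$ in at most $M/4$ places. So the average probability of error per entry of $v$ is at most $3/8$. The transcript laws for $v$ and for $v$ with one entry flipped must then have average total variation distance at least $1/4$.

Flipping $v_{iz}$ contributes relative entropy at most $4\alpha^2/(HM)$ for each sample from context $i$, and nothing for other samples. The average relative entropy is therefore at most $4\alpha^2T/(HM^2)$. Pinsker's and Jensen's inequalities give $T\ge HM^2/(32\alpha^2)$. ∎

## Appendix B: Additional Related Work

The closest statistical results concern Markov rewards. When returns are bounded by one, $\tilde O(S^2A/\varepsilon^2)$ episodes give additive error $\varepsilon$ for all rewards [6]. For one reward, [13] obtains regret $\tilde O(\sqrt{SAK}+S^2A)$, and [14] studies optimal leading terms with no dependence on the horizon. Theorem 5.2 has the same form as the one-reward bound of [13], but it covers all diminishing tasks of unit stock together, with their history-dependent optimal policies.

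Diminishing rewards are a special case of submodular RL [18], for which [19] gives approximation algorithms with known dynamics. Set tasks are submodular, so Proposition 3.2 shows that Corollary 5.1 does not extend to that whole class.

Several ingredients of the proofs have precedents. Sampling vertices to hit long paths is a standard device in graph algorithms [15], and the function $g$ in Theorem 4.1 is a controlled version of the reduced function of potential theory. Making one state absorbing to gain independence comes from [11]. Bounding variance over a whole trajectory follows [12, 13], and summing over accuracies is the classical chaining method. Monotonicity of values over time is used in [14] to limit the number of functions requiring concentration. The exploration rule descends from R-max [16] and the truncation in [6], and fixing sample counts with an independent batch follows [17]. The new steps are the landmark theorem for history-dependent optimal values and its combination with the variance bound at every scale.
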